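# THE PRICE OF A BUDGET THAT ROLLS OVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In tiered procurement a platform awards a single contract each period and receives a budget $B$ to pay for it. If unspent money expires, no deterministic truthful mechanism secures a constant fraction of the optimal welfare, even from one provider with two tiers. We ask what happens if the money rolls over. The platform receives nothing extra, cannot borrow, and faces adversarial costs. We obtain three results. First, with $m$ tiers per provider and truthfulness in every period, the best worst-case ratio is exactly the positive root of $\rho+\rho^2+\dots+\rho^m=1$. It is $0.618\ldots$ for two tiers, always exceeds $1/2$, and is the same whether a provider has one private cost or one per tier. Second, if qualities are at most $Q$, any smaller ratio $\rho$ requires room to save $\log_g(Q/B)+O(1)$ budgets, where $\rho+g\rho^2+\dots+g^{m-1}\rho^m=1$, and this much suffices. For two tiers we find the requirement exactly. Third, if providers plan over $D$ periods, the requirement is $\Theta(D\log(Q/B))$ for every such ratio above $1/m$. The unbounded price of a budget comes from its expiry date.

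## 1 INTRODUCTION

A provider that offers several service tiers can always fall back to a cheap one. To sell a high tier it must be paid its cost and also the profit it gives up on the tiers below. Anonymous (2026) showed how much this option value matters when each payment is capped at $B$. With public cost multipliers, the best deterministic welfare ratio on two-tier instances comes arbitrarily close to zero. With a private cost for each tier, no positive ratio survives once the budget separates two qualities of a provider.

That model treats the periods separately, so whatever the platform does not spend is lost. Suppose it may keep up to $K$ budgets in a reserve. It can then pay an option value today out of a purchase it declined yesterday. It is not clear that this helps in the worst case. Costs may be such that even a fully informed buyer spends $B$ in every period, in which case all saving comes out of welfare. An adversary can also drain the reserve with minor contracts and present a valuable one when it is empty.

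Two tiers suggest the answer. Let both qualities be much larger than $B$, with the low one a fraction $x$ of the high one. A platform that always settles for the low tier keeps about $x$ of the optimum. A platform that pays $2B$ for the high tier must skip one low-tier purchase each time, and keeps about $1/(1+x)$. The larger of the two is smallest when $x+x^2=1$. We prove that this constant is correct for any number of providers, find its analogue for every number of tiers, and determine how large the reserve must be.

**Contributions.** For deterministic mechanisms, at most $m$ tiers per provider and qualities at most $Q$ (Section 3):

**Rollover makes the price of a budget a constant.** The best ratio that holds on all instances is the root $\rho_m$ of $\rho+\dots+\rho^m=1$ (Theorem 1). An explicit menu attains it with a private cost per tier. The matching impossibility uses one provider with public multipliers. The multiplier therefore does not improve the worst case.

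**A logarithmic reserve is necessary and sufficient.** Below $\rho_m$ we determine the least reserve up to an additive constant. At $\rho_m$ it becomes linear in $Q/B$ (Theorem 2, Corollary 1). For two tiers we give the exact frontier (Theorem 3). For example, half the optimum can be guaranteed if and only if $Q\le(2^{K+1}-1)B$.

**Patient providers multiply the reserve.** Truthfulness over windows of $D$ periods leaves the best ratio unchanged. For ratios between $1/m$ and $\rho_m$, it raises the least reserve by a factor $\Theta(D)$ (Theorem 4).

All guarantees hold on every cost sequence. Theorems 1–3 concern incentives within a period, and Theorem 4 concerns incentives across periods. Appendix A contains the full proofs.

## 2 RELATED WORK

**Budget-feasible procurement.** Singer (2010) introduced prior-free procurement under a cap on payments. For sellers with one item each, Anari et al. (2014) obtain the optimal $1-1/e$ for additive value in large markets, and Eden et al. (2026) obtain $1/(2+\sqrt2)$ for additive welfare. Cui et al. (2026) treat submodular welfare. Sellers with several levels of service are harder. Constant ratios are impossible in general (Chan & Chen, 2014; Neogi et al., 2025), and are recovered by assuming that every level is affordable (Amanatidis et al., 2025) or by removing the largest seller from the benchmark (Neogi et al., 2025). We allow unaffordable tiers and keep monopolists in the benchmark. Rollover pools money as a large market does, but our mechanism must act before it sees later costs or receives later budgets.

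**Capped menus.** The model and benchmark come from Anonymous (2026), whose mechanism clips VCG prices at $B$. Our menu modifies theirs by giving each tier its own clip, and it selects the winner as a second-score auction does (Che, 1993). Our hard instances accumulate information rent along a ladder of tiers. This is the standard payment identity (Myerson, 1981; Archer & Tardos, 2001), which also underlies the impossibility results of Chan & Chen (2014). Immorlica et al. (2024) solve a one-shot Bayesian screening problem with capped payments.

**Budgets over time.** Liebman & Mahoney (2017) and Siemroth (2023) study rollover as a remedy for wasteful spending by the budget holder. Online allocation with replenished budgets has been studied without strategic sellers (Huang & Neely, 2013; Yang et al., 2024; Chiefari et al., 2026). We borrow from online algorithms the idea of pricing a resource exponentially in its use, which is why a logarithmic capacity suffices (Awerbuch et al., 1993). A scalar balance also drives the bank-account mechanisms of Mirrokni et al. (2020), which maximize revenue. The new ingredients here are the tier clips and the condition (2), which governs both the mechanism and the adversary.

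## 3 PRELIMINARIES

**Providers and costs.** We measure money and quality in budgets, so $B=1$. An instance has finitely many providers, each with at most $m\ge2$ tiers. Tier $t$ of provider $i$ has public quality $q_{i,t}\in[0,Q]$, and we write $V=Q-1>0$. Costs may change arbitrarily between periods. With *vector costs*, each $c_{i,t}\ge0$ is private. With *public multipliers*, $c_{i,t}=\lambda_{i,t}\theta_i$ and only $\theta_i\ge0$ is private. We prove positive results for vector costs and negative results for public multipliers, so every theorem holds in both domains.

**The reserve.** The *reserve* $K\in\{0,1,2,\dots\}\cup\{\infty\}$ limits the balance that can be carried forward. The balance starts at $0$. In a period that opens with balance $b$, the platform awards at most one tier, pays its provider some $p\in[0,b+1]$, and carries forward
$$b'=\min\{K,\ b+1-p\}.$$
If nothing is awarded then $p=0$. The model of Anonymous (2026) is the case $K=0$.

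**Mechanisms.** A mechanism is deterministic and may depend on all past reports. After every history, its rule for the current period must be dominant-strategy incentive compatible (DSIC) and individually rational (IR). That is, a truthful report maximizes the provider's payment minus cost in that period, whatever the others report, and makes it non-negative.

**Benchmark.** The welfare $W$ of a period is the quality minus the cost of the awarded tier, or $0$ if there is none. We keep the benchmark of the one-period model,
$$\mathrm{OPT}=\max\Big\{0,\ \max_{(i,t):\,c_{i,t}\le1}(q_{i,t}-c_{i,t})\Big\}.$$
A buyer who sees the costs earns this with no reserve, so any loss against it is due to incentives. A mechanism *has ratio $\rho$* on an instance if there is a constant $C$ such that
$$\sum_{\tau=1}^T W^\tau\ \ge\ \rho\sum_{\tau=1}^T\mathrm{OPT}^\tau-C$$
for every $T$ and every cost sequence. Let $K_m(\rho,Q)$ be the least reserve with which every instance admits ratio $\rho$, or $\infty$ if there is none.

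**Notation.** For $\rho\in(0,1)$ put $\kappa=(1-\rho)/\rho$. Define $g>0$ and $G_j$ by
$$\rho+g\rho^2+\dots+g^{m-1}\rho^m=1,\qquad G_j=1+g+\dots+g^{j-1},\qquad G_0=0. \tag{1}$$
The number $g$ is continuous and strictly decreasing in $\rho$. It equals $1$ at $\rho=\rho_m$.

## 4 PRICING AGAINST A BALANCE

Suppose the platform values a balance $b$ at $\Phi(b)$, where $\Phi:\mathbb R\to\mathbb R$ is continuous, non-decreasing and constant above $K$. We call $\Phi$ a *potential*. Paying $p$ lowers it by
$$\psi_b(p)=\Phi(b)-\Phi(b+1-p).$$
If $W-\psi_b(p)\ge\rho\,\mathrm{OPT}$ in every period, the terms $\psi_b(p)$ telescope and the mechanism has ratio $\rho$. This section gives a condition under which a truthful menu achieves that inequality.

A *charge* is a continuous non-decreasing function $\psi:[0,\infty)\to\mathbb R$ with $\psi(1)=0$. Write $\Delta_j=\psi(j)-\psi(j-1)$. Thus $\Delta_1$ is the value of saving this period's budget, and $\Delta_2,\Delta_3,\dots$ are the costs of drawing successive budgets from the reserve. The charge is *balanced* if it is convex and
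$$\sum_{j=2}^m\rho^j(\Delta_j-\kappa)\ \le\ (1-\rho)\Delta_1. \tag{2}$$
It is *tight* if it is balanced and (2) is an equality.

**Definition 1 (premium menu).** Fix $\rho$ and a charge $\psi$, and let $z_0=\Delta_1/\rho$. For each provider, sort the tiers by increasing quality and put $v_t=\max\{q_t-1,z_0\}$. Define the *premiums* $k_t$ by $k_1=0$ and
$$k_t=\max\Big\{0,\ \max_{s<t}\min\{k_s+1,\ \rho v_t-A_s\}\Big\},\qquad A_s=v_s-k_s-\psi(1+k_s). \tag{3}$$
The price of tier $t$ at level $z$ is
$$\pi_t(z)=\min\{\,q_t-z,\ \ 1+\rho(q_t-1-z),\ \ 1+k_t\,\}. \tag{4}$$
The *score* $Z_i$ of provider $i$ is the largest $z$ at which the price of one of its tiers covers that tier's reported cost, or $-\infty$ if there is no such $z$. If all scores are below $z_0$, nothing is bought. Otherwise the highest score wins, with ties broken by index. The winner $i$ faces the prices at level $Z_{-i}=\max\{z_0,\max_{j\ne i}Z_j\}$. It receives a tier of greatest reported utility, with ties broken toward the higher price.

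If $z_0$ and all premiums are zero, these are the clipped VCG prices of Anonymous (2026). Each change has one purpose. The floor $z_0$ declines contracts that are not worth the saving they prevent. The premium is just large enough that each lower tier either cannot tempt the provider away or is an acceptable substitute. The middle term of (4) limits the premium when a competitor is nearly as good.

**Proposition 1 (one period).** *Let $\psi$ be balanced.*

(a) *The premium menu is DSIC and IR, and never pays more than the quality it buys.*

(b) *Every premium satisfies $k_t\le\min\{m-1,(\rho V-z_0)^+\}$ and $\psi(1+k_t)\le(1-\rho)V$.*

(c) *On every profile of vector costs, $W-\psi(p)\ge\rho\,\mathrm{OPT}$.*

*Proof sketch; Appendix A.1.* A tier can afford its premium if the slack $(1-\rho)v_t-\psi(1+k_t)$ is non-negative. A premium rises only when quality has risen by a definite amount. Each rise multiplies the slack by $1/\rho$ and then subtracts the extra charge, less $\kappa$ per unit. The worst case is $m-1$ rises of a full budget each, and (2) says that the slack survives them. □

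## 5 THE PRICE OF A BUDGET THAT ROLLS OVER

### 5.1 Unlimited reserve: the exact ratio

**Theorem 1 (price of a budget with rollover).** *Let $\rho_m\in(1/2,1)$ solve $\rho+\rho^2+\dots+\rho^m=1$.*

(a) *Every instance admits ratio $\rho_m$ with a finite reserve.*

(b) *For every $r>\rho_m$ there is an instance with one provider and public multipliers on which no mechanism has ratio $r$, even with $K=\infty$.*

*Proof sketch; Appendix A.4.* Part (a) is the case $g=1$ of Theorem 2. For (b), above $\rho_m$ some linear charge is tight. Running (3) with full rises then produces a ladder on which every menu fails. Either it underserves some type, or it pays about $m$ budgets for the top tier. The adversary presents the failing type in each period. □

The values for $m=2,3,4,5$ are about $0.618$, $0.544$, $0.519$ and $0.509$, and the sequence decreases to $1/2$. The number of providers plays no role.

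### 5.2 Bounded reserve: the exact rate

**Theorem 2 (size of the reserve).** *Fix $\rho\in(0,1)$ and a finite $K\ge1$.*

(a) *If $V\le(1-\rho)G_{K-1}$, premium menus have ratio $\rho$ on every instance. If the balance starts at $K$, the guarantee holds with $C=0$.*

(b) *If $V>mG_{K+m}/\rho$, there is an instance with public multipliers on which no mechanism has ratio $\rho$.*

*Proof sketch; Appendix A.4.* Let the value of the $j$-th budget below the top of the reserve be proportional to $G_j$. By (1), a suitable constant of proportionality makes $\psi_b$ tight at every balance. If $V$ is small, Proposition 1(b) shows that the premiums never overdraw the account. If $V$ is large, the failing ladder for every balance fits below quality $Q$. One potential thus serves both directions. □

**Corollary 1.** *For fixed $m$ and $\rho$, as $Q\to\infty$,*
$$K_m(\rho,Q)=\begin{cases}\log_g Q+O(1)&\text{if }\rho<\rho_m,\\ \Theta(Q)&\text{if }\rho=\rho_m,\\ \infty&\text{if }\rho>\rho_m.\end{cases}$$
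*For fixed $\rho<1/2$, moreover, $\sup_mK_m(\rho,Q)=(1+o(1))\log Q/\log(1/\rho-1)$.*

For example, a reserve of $\lceil\log_2(3Q)\rceil$ budgets secures a third of the optimum with any number of tiers. The potential depends only on $\rho$, $m$ and $K$. Theorem 2(a) therefore remains true when the providers and their qualities change from period to period.

### 5.3 Two tiers: the exact frontier

**Theorem 3 (two tiers).** *Let $m=2$, let $K\ge1$ be finite, and let $0<\rho\le\rho_2$. Every instance admits ratio $\rho$ if and only if*
$$V\ \le\ \frac{1+g+\dots+g^{K-1}}{\rho},\qquad g=\frac{1-\rho}{\rho^2}.$$
*For $K=1$ the same criterion, $V\le1/\rho$, holds for every $m\ge2$.*

The proof is in Appendix A.5. In the original units, room for a single budget raises the worst-case ratio from $0$ to exactly $B/(Q-B)$ whenever $Q\ge\frac{3+\sqrt5}{2}B$.

## 6 PROVIDERS THAT STAY: WHAT PATIENCE COSTS

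A provider that returns may decline a contract in order to raise the balance, and with it the next price. Call a mechanism *$D$-truthful* if the following also holds after every history. For every window of at most $D$ consecutive periods, every sequence of a provider's costs, and all fixed reports of the others in that window, truthful reporting maximizes the provider's total utility over the window. This is the relevant requirement when each provider stays for at most $D$ consecutive periods.

**Theorem 4 (patient providers).** *Let $D\ge1$.*

(a) *If every instance admits ratio $\rho$ with reserve $K$, then every instance admits a $D$-truthful mechanism of ratio $\rho$ with reserve $DK$.*

(b) *For each $\rho>1/m$ there are $\varepsilon>0$ and $\Gamma>1$, depending only on $\rho$ and $m$, with the following property. If every instance admits a $D$-truthful mechanism of ratio $\rho$ with reserve $K$, then $K>\varepsilon D(\log_\Gamma Q-1)$.*

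*Hence for $1/m<\rho<\rho_m$ and large $Q$, the least reserve is $\Theta(D\log Q)$, uniformly in $D$.*

*Proof sketch; Appendix A.6.* For (a), rotate among $D$ separate accounts. For (b), hold a provider's cost fixed for $D$ periods. Serving each of $m$ types well in substantially more than $D/m$ of those periods draws $\Omega(D)$ from the reserve. The adversary then raises the qualities by a constant factor and repeats. □

## 7 CONCLUSION

With the same income and the same benchmark, letting the budget roll over raises the worst-case ratio of tiered procurement from zero to $\rho_m>1/2$. Any smaller ratio needs only a logarithmic reserve, and (1) gives the base of the logarithm. We have not determined the additive constant in the reserve for three or more tiers. We also leave open what randomized mechanisms can do with a bounded reserve, and what can be guaranteed against a benchmark that itself saves.

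## A PROOFS

For a balanced charge put $H_J=\sum_{j=2}^J\rho^j(\Delta_j-\kappa)$, with $H_1=0$. By convexity the summands change sign at most once, from negative to positive. Since $\Delta_1\ge0$,
$$H_J\le\max\{0,H_m\}\le(1-\rho)\Delta_1\qquad(1\le J\le m). \tag{5}$$

### A.1 Proposition 1

Fix a provider. Write $E_t=\rho v_t-k_t$ and $\sigma_t=A_t-E_t=(1-\rho)v_t-\psi(1+k_t)$.

The premiums are non-decreasing in $t$, because each term of (3) is non-decreasing in $v_t$ and later tiers have more terms. If $k_t>0$, choose an index $s<t$ that attains the maximum in (3) and call it the *parent* of $t$. Then
$$0\le k_t-k_s\le1\qquad\text{and}\qquad E_t\ge A_s. \tag{6}$$

**Lemma 1 (premiums are affordable).** *If $\psi$ is balanced, then $\sigma_t\ge0$ for every $t$.*

*Proof.* Let $h(k)=\psi(1+k)-\kappa k$, a convex function with $h(0)=0$. Let $s$ be the parent of $t$ and put $d=k_t-k_s$. The inequality $E_t\ge A_s$ reads $\rho(v_t-v_s)\ge\sigma_s+d$. Using $1+\kappa=1/\rho$,
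$$\sigma_t\ \ge\ \sigma_s+\kappa(\sigma_s+d)-\psi(1+k_t)+\psi(1+k_s)\ =\ \sigma_s/\rho-\big(h(k_t)-h(k_s)\big).$$

Follow parents from $t$ until the premium is zero. This gives a chain $t_1<\dots<t_J=t$ with $J\le m$ and premiums $x_j=k_{t_j}$, where $x_1=0$. At its root, $\rho\sigma_{t_1}\ge\rho(1-\rho)z_0=(1-\rho)\Delta_1$. Multiplying the inequality for $t_j$ by $\rho^j$ and summing gives
$$\rho^J\sigma_t\ge(1-\rho)\Delta_1-F,\qquad F=\sum_{j=2}^J\rho^j\big(h(x_j)-h(x_{j-1})\big).$$

It remains to show $F\le(1-\rho)\Delta_1$. We have $F=\rho^Jh(x_J)+\sum_{j=2}^{J-1}(\rho^j-\rho^{j+1})h(x_j)$. So $F$ is a convex function of the steps $(x_j-x_{j-1})_j\in[0,1]^{J-1}$, and it is largest at a vertex of this cube.

Take a vertex whose unit steps are at positions $j_2<\dots<j_L$. Put $w_l=\rho^{j_l-l}$ and $w_{L+1}=0$, so that $1\ge w_2\ge\dots\ge w_{L+1}$. At this vertex, summation by parts and (5) give
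$$F=\sum_{l=2}^Lw_l\,\rho^l(\Delta_l-\kappa)=\sum_{l=2}^L(w_l-w_{l+1})H_l\le(1-\rho)\Delta_1.\qquad\square$$

**Lemma 2 (substitutes are acceptable).** *If $\psi$ is balanced and $k_t<k_s+1$, then $A_s\ge E_t$.*

*Proof.* For $s<t$ this follows directly from (3). For $s\ge t$, Lemma 1 gives $A_s\ge E_s$, so it suffices to show that $E$ is non-decreasing. By (3),
$$E_{t+1}=\min\Big\{\rho v_{t+1},\ \min_{j\le t}\max\{\rho v_{t+1}-k_j-1,\ A_j\}\Big\}.$$
The term $j=t$ is at least $A_t\ge E_t$. Every other term is at least the corresponding term in the formula for $E_t$. □

**Proof of (a).** The level $Z_{-i}$ does not depend on the report of $i$. Any report gives $i$ either nothing or some tier at its price for that level. A truthful provider wins only if $Z_i\ge Z_{-i}$. Its best tier then has non-negative utility, and it receives that tier. It loses only if $Z_i\le Z_{-i}$. By continuity of the prices in $z$, no tier then has positive utility. This proves DSIC and IR. Finally, $\pi_t(Z_{-i})\le q_t$ because $Z_{-i}\ge z_0\ge0$.

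**Proof of (b).** Induction on (3) gives $k_t\le t-1$. It also gives $A_t\ge z_0$. Indeed, $A_t=v_t$ if $k_t=0$, and otherwise $A_t\ge E_t\ge A_s$ for the parent $s$, by Lemma 1 and (6). Hence $k_t\le(\rho v_t-z_0)^+$. If $k_t>0$, this forces $v_t>z_0$, so $v_t=q_t-1\le V$, and both claims follow with Lemma 1. If $k_t=0$ they are trivial.

**Proof of (c).** If $c_t\le1$ then $\pi_t(q_t-c_t)=c_t$. So a provider's score is at least the welfare of each of its tiers of cost at most $1$. If nothing is bought, it follows that $\rho\,\mathrm{OPT}\le\rho z_0=-\psi(0)$, as required.

Otherwise let the winner take tier $s$ at price $p$ and level $Z$, with utility $u=p-c_s\in[0,p]$. Then $W-\psi(p)=R+u$, where $R=q_s-p-\psi(p)$. We claim that
$$R\ge\max\{\rho Z,\ A_s\}. \tag{7}$$

*Case $p<1$.* By (4), $q_s-1<Z$ and $p=q_s-Z$. Since $\psi(p)\le0$, we get $R\ge Z\ge v_s\ge A_s$.

*Case $p\ge1$.* Here $q_s-1\ge Z\ge z_0$, so $v_s=q_s-1$. From $p\le1+k_s$ we get $R\ge A_s$ and, by Lemma 1, $\psi(p)\le(1-\rho)v_s$. By (4), $p-1\le\rho(v_s-Z)$. Hence $R\ge v_s-\rho(v_s-Z)-(1-\rho)v_s=\rho Z$.

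This proves (7), which settles the case $\mathrm{OPT}\le Z$. If $\mathrm{OPT}>Z$, the optimum is a tier $t$ of the winner with $c_t\le1$, and $u\ge\pi_t(Z)-c_t$. If $\pi_t(Z)$ equals the first or second term of (4), this gives $u\ge\rho(q_t-c_t-Z)$, and (7) finishes the proof.

Suppose finally that $\pi_t(Z)=1+k_t$, so that $u\ge k_t+1-c_t$. If $k_t\ge k_s+1$, then
$$p\le1+k_s\le k_t\le\pi_t(Z)-c_t\le u\le p.$$
Tier $t$ would then tie with $s$ at a higher price, contrary to the tie rule. So Lemma 2 applies, and $R\ge A_s\ge E_t\ge\rho(q_t-1)-k_t$. Therefore
$$R+u\ge\rho(q_t-1)+1-c_t\ge\rho(q_t-c_t)=\rho\,\mathrm{OPT}.\qquad\square$$

### A.2 The potential

Let $S=\sum_{j=2}^m\rho^j$, and define
$$\beta=\frac{\kappa S}{\sum_{j=2}^m\rho^jG_{j-1}},\qquad \nu_i=\beta G_i.$$
The denominator is at least $S$. By (1) it also satisfies
$$\sum_{j=2}^m\rho^jG_{j-1}=\sum_{l=0}^{m-2}g^l\sum_{j=l+2}^m\rho^j\le S\sum_{l=0}^{m-2}(g\rho)^l\le S/\rho.$$
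Hence $1-\rho\le\beta\le\kappa$.

For finite $K$, let $\Phi^\star$ be continuous, zero on $[K,\infty)$, and linear with slope $\nu_i$ on $[K-i,K-i+1]$ for each integer $i\ge1$. It is concave and non-decreasing on $\mathbb R$.

**Lemma 3.** *The charge $\psi_b$ of $\Phi^\star$ is tight for every $b\in[0,K]$.*

*Proof.* The charge is convex because $\Phi^\star$ is concave. At an integer balance $b=K-i$ we have $\Delta_j=\nu_{i+j-1}$. Since $G_{i+j-1}=g^{j-1}G_i+G_{j-1}$, equation (1) gives
$$\sum_{j=2}^m\rho^j\Delta_j=(1-\rho)\nu_i+\kappa S,$$
which is equality in (2). Between consecutive integers each $\Delta_j$ is affine in $b$, so the equality persists. □

### A.3 The adversary

Fix a target ratio $r>0$, a potential $\Phi$ and a balance $b$, and write $\psi=\psi_b$. A *trap at $b$* consists of values $v_1,\dots,v_m\ge0$ and steps $d_2,\dots,d_m\in(0,1)$ such that, with $P_j=1+d_2+\dots+d_j$:

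- **(T1)** $-\psi(0)<rv_1$;
- **(T2)** $v_{j-1}+d_j-\psi(P_{j-1})<rv_j$ for $2\le j\le m$;
- **(T3)** $v_m-\psi(P_m)<rv_m$, or $P_m>b+1$.

Its *ladder* is the provider with qualities $q_j=1+v_j$ and multipliers $\lambda_1=1$, $\lambda_j=\lambda_{j-1}/(1-d_j)$.

**Lemma 4 (every rule fails on a trap).** *Suppose that the trap's inequalities involving $\psi$ hold with slack $\delta>0$. Then every DSIC and IR rule for its ladder that pays at most $b+1$ has a type at which $W-\psi(p)\le r\,\mathrm{OPT}-\delta$.*

*Proof.* Consider the types $\theta_j=1/\lambda_j$, and let $u_j\ge0$ be their utilities. At $\theta_j$, tier $j$ costs $1$, so $\mathrm{OPT}\ge v_j$. Call $\theta_j$ *served* if it receives tier $j$ or higher.

If $\theta_{j-1}$ is served, then $\theta_j$ could report $\theta_{j-1}$, so
$$u_j\ge u_{j-1}+\lambda_{j-1}(\theta_{j-1}-\theta_j)=u_{j-1}+d_j.$$
Adding the two incentive constraints between these types also shows that $\theta_j$ receives tier $j-1$ or higher.

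If $\theta_1$ is not served, nothing is bought there and (T1) applies. Suppose the first unserved type is $\theta_j$ with $j\ge2$. It receives tier $j-1$, at cost $1-d_j$. Then $W=v_{j-1}+d_j$ and $p=u_j+1-d_j\ge P_{j-1}$, so (T2) applies. If all types are served, then at $\theta_m$ we have $W=v_m$ and $b+1\ge p=u_m+1\ge P_m$. The first alternative of (T3) then applies. □

**Lemma 5 (traps defeat every mechanism).** *Let $K$ be finite. If every $b\in[0,K]$ has a trap with all values at most $V$, then some instance with public multipliers admits no mechanism of ratio $r$.*

*Proof.* By continuity of $\Phi$, a trap at $b$ remains a trap, with a fixed positive slack, on a neighbourhood of $b$. By compactness, finitely many traps cover $[0,K]$ with a common slack $\delta>0$. Take their ladders as the providers.

Fix a mechanism. In each period choose a provider whose trap covers the current balance. Give the others base cost $K+2$, so that IR prevents any award to them. Give the chosen provider the type from Lemma 4. Then $W-r\,\mathrm{OPT}\le\Phi(b)-\Phi(b')-\delta$. Over $T$ periods the sum is at most $\Phi(K)-\Phi(0)-\delta T$, which tends to $-\infty$. The mechanism is deterministic, so this cost sequence can be fixed in advance. □

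**Lemma 6 (tight charges have traps).** *If $\psi$ is tight for $\rho$ and $r>\rho$, there is a trap that satisfies the first alternative of (T3) and has all values at most $\psi(m)/(1-\rho)$.*

*Proof.* Put $v_1=\Delta_1/\rho$ and $v_j=(v_{j-1}+1-\psi(j-1))/\rho$. With $\sigma_j=(1-\rho)v_j-\psi(j)$, we have
$$\rho(v_j-v_{j-1})=\sigma_{j-1}+1,\qquad \sigma_j=\sigma_{j-1}/\rho-(\Delta_j-\kappa).$$
Hence $\rho^j\sigma_j=(1-\rho)\Delta_1-H_j$. By (5) every $\sigma_j$ is non-negative, and by tightness $\sigma_m=0$. So the values increase strictly, up to $v_m=\psi(m)/(1-\rho)$.

If all steps equal $1$, the left sides of (T1), (T2) and (T3) are $\rho v_1$, $\rho v_j$ and $\rho v_m$. Thus (T2) and (T3) hold strictly. Raise $v_1$ slightly, so that (T1) is strict even if $v_1$ was zero. Then lower the steps slightly below $1$. □

### A.4 Theorems 1 and 2 and Corollary 1

**Proof of Theorem 2(a).** At balance $b$, run the premium menu for the charge $\psi_b$ of $\Phi^\star$. Proposition 1 applies by Lemma 3. Prices are at most $1+k_t$, so the account is never overdrawn if $k_t\le b$. The hypothesis and $\beta\ge1-\rho$ give $V\le\nu_{K-1}$.

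If $b\le1$, then $z_0\ge\Delta_1\ge\nu_{K-1}\ge V$, and all premiums vanish by Proposition 1(b). If $b>1$, then
$$\psi_b(1+b)=\Phi^\star(b)-\Phi^\star(0)\ge\nu_K>V\ge\psi_b(1+k_t),$$
so $k_t<b$.

By Proposition 1(c), each period has $W\ge\rho\,\mathrm{OPT}+\Phi^\star(b)-\Phi^\star(b')$. Summing gives ratio $\rho$ with $C=\Phi^\star(K)-\Phi^\star(b_0)$, where $b_0$ is the initial balance. □

**Proof of Theorem 2(b).** The hypothesis is strict and continuous in $\rho$, so it also holds for a slightly smaller ratio. It therefore suffices to exclude every $r>\rho$. For the charges of $\Phi^\star$ and every $b\in[0,K]$, the bound $\beta\le\kappa$ gives
$$\frac{\psi_b(m)}{1-\rho}\le\frac{(m-1)\nu_{K+m-1}}{1-\rho}\le\frac{mG_{K+m}}{\rho}\le V.$$
Now apply Lemmas 3, 6 and 5. □

**Proof of Theorem 1.** At $\rho=\rho_m$ we have $G_{K-1}=K-1$, so (a) follows from Theorem 2(a).

For (b), choose $\rho\in(\rho_m,\min\{r,1\})$. Then $\rho+S>1$. Let $\mu=\kappa S/(\rho+S-1)>0$ and $\Phi(b)=\mu b$. The charge $\psi(p)=\mu(p-1)$ is the same at every balance. It is tight because $S(\mu-\kappa)=(1-\rho)\mu$. Lemma 6 therefore gives a single trap that works at all balances. On its ladder, with $K=\infty$, Lemma 4 yields a cost sequence with
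$$\sum_{\tau\le T}(W^\tau-r\,\mathrm{OPT}^\tau)\le-\mu b_T-\delta T\le-\delta T,$$
where $b_T\ge0$ is the final balance. □

**Proof of Corollary 1.** If $\rho<\rho_m$, then $g>1$ and $G_j=\Theta(g^j)$. If $\rho=\rho_m$, then $G_j=j$. These two cases follow from Theorem 2, and the third is Theorem 1(b).

For the last claim, note that $\sum_{j\ge1}\kappa^{j-1}\rho^j=1$. So $g>\kappa$ for every $m$, and $g\to\kappa$ as $m\to\infty$. For $\rho<1/2$ we have $\kappa>1$, and Theorem 2(a) gives $K_m\le\log_\kappa Q+O(1)$ uniformly in $m$. The first case, applied to arbitrarily large fixed $m$, gives the matching lower bound. □

### A.5 Theorem 3

For $m=2$ we have $\beta=\kappa$, $g=\kappa/\rho$ and $\nu_{i+1}=g\nu_i+\kappa$. The assumption $\rho\le\rho_2$ means $g\ge1$.

**Sufficiency.** Use the mechanism of Theorem 2(a). We need only check that $k_t\le b$. For $b\ge1$ this holds because $k_t\le1$. For $b\le1$,
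$$z_0=g\big((1-b)G_K+bG_{K-1}\big)\ge(1-b)G_K+b(G_K-1)=G_K-b.$$
If $\rho V\le G_K$, Proposition 1(b) gives $k_t\le b$.

For $K=1$ and any $m$, use $\Phi(b)=\kappa\min\{b,1\}$ instead. Its charges are convex and have $\Delta_j=\kappa$ for $j\ge2$, so they are balanced. Here $z_0=(\kappa/\rho)(1-b)\ge1-b$, and $\rho V\le1$ again gives $k_t\le b$.

**Necessity.** As in Theorem 2(b), it suffices to exclude every $r>\rho$ when $V\ge G_K/\rho$. We use two-tier ladders, which are allowed for every $m$.

Choose $\delta\in(0,1/2)$ with $2\kappa\delta<r-\rho$. Let $\Phi_0$ rise linearly by $\nu_{K-j}$ on $[j-\delta,j]$ for each $j=1,\dots,K-1$, and be flat elsewhere. Let $\Phi$ be $\Phi_0$ with one further linear rise, of height $2\kappa\delta$, on $[K-2\delta,K-\delta]$. By Lemma 5 it suffices to find a trap with values at most $V$ at each balance.

*Balances $b\ge K-\delta$.* Here $\psi_b(0)=0$ and $\psi_b(1+2\delta)\ge2\kappa\delta$. Take $d_2=2\delta$, $v_2=2\delta/\rho\le V$, and $v_1>0$ small. Then (T1) and (T2) hold. So does (T3), because $(1-r)v_2<2\kappa\delta$.

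*Balances $b<K-\delta$.* Let $j=\lfloor b\rfloor$ and $w=(b-j-1+\delta)^+/\delta$, and put
$$a=\Phi_0(b+1)-\Phi_0(b)=(1-w)\nu_{K-j-1}+w\nu_{K-j-2}\le\nu_{K-1}.$$
When $j=K-1$ we have $w=0$, and the second term is absent. Take
$$v_1=\frac{a+2\kappa\delta}{\rho},\qquad v_2=\frac{a/\rho+1}{\rho}\le\frac{gG_{K-1}+1}{\rho}=\frac{G_K}{\rho}\le V.$$
Condition (T1) holds because $-\psi_b(0)\le\rho v_1$ and $v_1>0$. Since $v_2\ge1/\rho$, we have $v_1+1=\rho v_2+2\kappa\delta/\rho<rv_2$. This gives (T2) for every step $d_2$. It also gives $v_1<v_2$, as we may assume $r\le1$.

If $b<1$, any $d_2\in(b,1)$ satisfies the second alternative of (T3). If $b\ge1$, then
$$\psi_b(2)\ge\Phi_0(b)-\Phi_0(b-1)=(1-w)\nu_{K-j}+w\nu_{K-j-1}=ga+\kappa=(1-\rho)v_2.$$
The first alternative of (T3) then holds for $d_2$ close to $1$. □

### A.6 Theorem 4

**(a)** Run $D$ independent copies of the given mechanism, each with its own account of size $K$. Assign period $\tau$ and its budget to copy $\tau\bmod D$. By induction the true balance is at least the sum of the $D$ balances, so every payment is feasible. The welfare guarantees of the copies add. A window of at most $D$ periods uses each copy at most once, so no report in the window affects any other period of the window. Hence the mechanism is $D$-truthful.

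**(b)** Choose $\varepsilon\in(0,1/2)$ with $\frac{1+\varepsilon}{m(1-\varepsilon)}+3\varepsilon\le\rho$, and set
$$L=2/\varepsilon,\qquad\Lambda=4L^m/\varepsilon,\qquad\Gamma=2L^m+2.$$
Suppose $Q\ge\Gamma^{1+K/(\varepsilon D)}$. For $\ell=0,\dots,\lfloor K/(\varepsilon D)\rfloor$, let provider $\ell$ have qualities $q_t=1+\Gamma^\ell L^t\le Q$ and multipliers $\lambda_t=\Lambda^t$, for $t=1,\dots,m$. Fix a $D$-truthful mechanism, and divide time into blocks of $D$ periods.

For a block that opens with balance $b$, put
$$\ell=\lfloor(K-b)/(\varepsilon D)\rfloor,\qquad x=\Gamma^\ell,\qquad\Psi=Dx.$$
Let $\Psi'$ be the value of $\Psi$ for the next block. Give all providers other than $\ell$ base cost $K+2$, so that they receive no award. Provider $\ell$ will keep one of the types $\theta_t=\Lambda^{-t}$ throughout the block. We show that some $t$ gives
$$\sum_{\text{block}}(W-\rho\,\mathrm{OPT})\le\Psi'-\Psi-D. \tag{8}$$
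Since $\Psi$ is bounded, summing (8) over blocks rules out ratio $\rho$.

Under type $\theta_t$, let $Y_t$ be the total payment in the block and $U_t\ge0$ the provider's total utility. Let $N_t$ be the number of periods in which it receives tier $t$ or higher.

*Some $Y_t$ is at least $(1+\varepsilon)D$.* Use that type. The balance falls by at least $\varepsilon D$, so $\Psi'\ge\Gamma\Psi$. The welfare of the block is at most $2DxL^m=(\Gamma-2)\Psi\le\Psi'-\Psi-D$, which gives (8).

*Every $Y_t$ is below $(1+\varepsilon)D$.* Type $\theta_{t+1}$ could report $\theta_t$ throughout the block, so $U_{t+1}\ge U_t+(1-1/\Lambda)N_t$. Therefore
$$Y_m\ge U_m+N_m\ge(1-\varepsilon)\sum_{t=1}^mN_t.$$
Hence some $t$ has $N_t\le(\rho-3\varepsilon)D$. Use that type. Every period then has $\mathrm{OPT}\ge xL^t$, and the welfare of the block has three parts:

- Tier $t$ contributes at most $N_txL^t$.
- Lower tiers contribute at most $2DxL^{t-1}=\varepsilon DxL^t$.
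- A higher tier costs at least $\Lambda$, so by IR there are at most $2D/\Lambda$ such awards. They contribute at most $4DxL^m/\Lambda=\varepsilon Dx$.

The total is at most $(\rho-\varepsilon)DxL^t$. So the left side of (8) is at most $-\varepsilon DxL=-2\Psi\le\Psi'-\Psi-D$. □
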